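# An exponential sample size barrier for longitudinal trials with skipped visits and withdrawal under linear conditional mean assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential linear regression (SLR) has been proposed for reference-based conditional mean imputation, with a justification that assumes linear conditional means but not normality. In this article, we determine how accurate any estimator can be under such assumptions. There are $M+1$ visits, each skipped completely at random with probability $\varepsilon\le 1/3$. Withdrawal is at random, with the probability of completion bounded below. The outcomes have a well-conditioned covariance matrix and bounded eighth moments.

We show that the minimax error for the final mean from $n$ patients is at least of order $\sqrt{k_n/M}$, where $k_n$ is essentially the smallest number of visits skipped by any patient. For $\varepsilon\ge M^{-1/2}$ and $CM^5\le n<(1-\varepsilon)^{-M}/20$, a variant of SLR attains this bound, up to a constant if withdrawal is confined to boundedly many visits and up to a logarithmic factor otherwise. For fixed $\varepsilon>0$ and growing $M$, uniformly consistent estimation is possible if and only if $n\ge(1-\varepsilon)^{-M(1-o(1))}$. The lower bound extends to reference-based treatment policy estimands, and it applies to the length of uniformly valid confidence intervals even when the data are in fact normal and missing completely at random.

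Finally, if withdrawal is confined to the final visit and $\varepsilon M\ge1$, the worst-case asymptotic bias of SLR has exact order $\sqrt\varepsilon$. Thus SLR is inconsistent, but no estimator has a worst-case error of smaller order when $n<e^{\varepsilon M/8}/20$.

## 1 Introduction

Longitudinal trials lose outcome data in two ways: patients skip visits, and patients withdraw from the study. Reference-based methods such as jump to reference (J2R) and copy increments in reference (CIR) [1] impute outcomes after treatment discontinuation from a model that is itself estimated under a missing at random (MAR) assumption. Wolbers et al. [2] implemented these methods by conditional mean imputation (CMI) from a mixed model for repeated measures (MMRM). Yiu [3], building on [4], replaced the MMRM by one linear regression per visit. His sequential linear regression (SLR) approach allows non-monotone missing data, and its assumptions concern only conditional means. Neither a distribution for the outcomes nor a model for withdrawal is specified.

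It is natural to ask how much accuracy these assumptions can support. For a fixed number of visits, Seaman, Farewell and White [5] studied conditions for the consistency of related estimators with non-monotone data. Robins and Ritov [6] showed that a MAR mean cannot be estimated uniformly well when the outcome regression and the probability of response are both unrestricted, an obstruction that a correct linear model is normally expected to remove. For linear regression with covariates and responses missing completely at random (MCAR), the minimax rates depend polynomially on the dimension [7]. Exponential sample size requirements are known when the missingness may depend on the unobserved values [8, 9, 10].

In this article, we show that an exponential requirement arises even when every conditional mean is linear, skipped visits are MCAR, and withdrawal is MAR with strict positivity. Neither kind of missingness causes it alone. We are not aware of an earlier lower bound of this type. We also give an estimator that shows the exponent to be exact, and we find the order of the worst-case asymptotic bias of SLR when withdrawal is confined to the final visit. The lower bound uses the device of Shah and Peters [11] of hiding one variable in the digits of another. Its main new ingredient is a withdrawal mechanism that exactly conceals a change in the mean of a normal model while preserving linearity and positivity.

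Sections 2 to 4 give the setting, the assumptions and the SLR estimator. The lower bound is stated in Section 5 and proved in Section 6. Sections 7 and 8 describe and justify the matching estimator. Section 9 concerns inference for the treatment policy estimand, Section 10 compares SLR with the lower bound, and Section 11 is a discussion.

## 2 Setting

Until Section 9, we consider one arm with $n$ independent and identically distributed patients, no baseline covariates and no treatment discontinuation. The outcomes at visits $j=0,\ldots,M$, where $M\ge2$, form a vector $Y=(Y_0,\ldots,Y_M)$ with mean $\mu$. The estimand is $\mu_M$. An overline denotes a history, e.g. $\overline Y_j=(Y_0,\ldots,Y_j)$.

Let $B_j=0$ if the patient would skip visit $j$, and $B_j=1$ otherwise. Let $S_j=1$ if the patient is still in the study at visit $j$, so that $1=S_0\ge\cdots\ge S_M$. Then $Y_j$ is observed when $R_j=S_jB_j$ equals one. A patient's record is $O=(S_j,R_j,R_jY_j)_{j\le M}$. We write $H_j=(B_l,B_lY_l)_{l\le j}$, which is the observed history of a patient who is still in the study at visit $j$.

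The Euclidean norm is $|\cdot|$, the $L^q$ norm is $\|\cdot\|_q$, the coordinatewise product is $\circ$, and the standard normal density is $\phi$.

## 3 Assumptions

Fix $\delta\in(0,1)$ and $\kappa\ge10$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and $\kappa$ and may change between occurrences.

**Assumption 1 (Linear conditional means).** For each $j\ge1$, $E[Y_j\mid\overline Y_{j-1}]$ is an affine function of $\overline Y_{j-1}$.

This is Assumption 4 of [3] in our setting.

**Assumption 2 (Visits are skipped completely at random).** The $B_j$ are independent of each other and of $Y$, with $P(B_j=0)=\varepsilon\in[0,1/3]$.

The simulations in [3] generate skipped visits in this way. We treat $\varepsilon$ as known.

**Assumption 3 (Withdrawal at random, with positivity).** For unknown functions $\pi_j$,
$$P(S_j=1\mid Y,B,S_{j-1}=1)=\pi_j(H_{j-1}),\qquad \prod_{j=1}^M\pi_j(H_{j-1})\ge\delta .$$

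Under Assumptions 2 and 3, $R_j$ is independent of $Y$ given the data observed before visit $j$. Hence the MAR assumptions of [3] hold.

**Assumption 4 (Regular outcomes).** For every vector $v$,
$$\kappa^{-1}|v|\le\|v\cdot(Y-\mu)\|_2\le\|v\cdot(Y-\mu)\|_8\le\kappa|v|.$$

This assumption is not made in [3]. It is used for our upper bounds, and it ensures that the lower bounds are not due to collinearity or heavy tails.

For $J\ge1$, let $\mathcal P_J$ be the class of distributions satisfying Assumptions 1 to 4 in which $\pi_j\equiv1$ for all but at most $J$ visits. Thus $\mathcal P_M$ allows withdrawal at any time. Let $\mathcal P_*\subset\mathcal P_1$ be the class with $\pi_j\equiv1$ for all $j<M$.

The minimax error $\rho_n(\mathcal P)$ is the infimum of those $\rho$ for which some estimator, possibly randomized, satisfies $P(|\hat\mu_M-\mu_M|>\rho)\le1/4$ for all $P\in\mathcal P$.

Note that $\mu$ is identified, because the regression at visit $j$ is identified from patients with $R_0=\cdots=R_j=1$. The question is what can be done when such patients are absent from the sample.

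## 4 CMI based on SLR

The estimator of [3] is as follows in our setting. For $j=0,\ldots,M$, regress $Y_j$ on $(1,\overline Y^H_{j-1})$ by least squares among patients with $R_j=1$. Let $\hat\eta_j$ be the fitted value, and set
$$Y^H_j=R_jY_j+(1-R_j)\hat\eta_j .$$
The estimate of $\mu_M$ is the sample mean of $Y^H_M$. Without treatment discontinuation, the hypothetical, J2R and CIR estimators in [3] all reduce to the difference of this quantity between the arms.

## 5 Lower bound for all estimators

Let $F$ be the distribution function of the binomial distribution with parameters $M$ and $\varepsilon$, and define
$$k_n=\min\{k\ge0:\ nF(k)\ge1/20\},\qquad s_n=\sqrt{k_n/M}.$$
In words, it is unlikely that any patient skips fewer than $k_n$ of the first $M$ visits. We have $k_n\ge1$ exactly when $n<(1-\varepsilon)^{-M}/20$. Chernoff's bound $F(\varepsilon M/2)\le e^{-\varepsilon M/8}$ gives
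$$s_n\ge\sqrt{\varepsilon/2}\qquad\text{if } n<e^{\varepsilon M/8}/20. \tag{1}$$

Let $P_0$ be the following distribution. The variables $Y_0,\ldots,Y_{M-1},\xi$ are independent standard normal, and
$$Y_M=b\sum_{j<M}Y_j+\xi,\qquad b=\frac1{2\sqrt M}. \tag{2}$$
Withdrawal occurs only at the final visit, with constant $\pi_M=p=(1+\delta)/2$. Under $P_0$, the outcomes are multivariate normal with mean zero and all missing data are MCAR.

**Theorem 1.** *There is $c>0$ with the following property. Let $n\ge1$, $1\le k\le M$, $\alpha>0$ and $\theta=c\sqrt{k/M}$. There is a finite family of distributions in $\mathcal P_*$, each with $\mu=(0,\ldots,0,\theta)$, such that the average of their laws for $(O_1,\ldots,O_n)$ is within total variation distance*
$$2nF(k-1)+\alpha$$
*of the law under $P_0$. Consequently, $\rho_n(\mathcal P_J)\ge\rho_n(\mathcal P_*)\ge cs_n/2$ for every $J$.*

## 6 Justification for the lower bound

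We first conceal a change in the mean by letting withdrawal depend on the skipped outcomes and on $\xi$ (Lemma 1). We then replace $\xi$ by a latent variable that carries no information about its mean (Lemma 2). Finally, we make withdrawal a function of the observed history (Lemma 3).

For $0\le\theta\le0.08$, let
$$f_\theta(x)=\phi(x)+\theta h(x),\qquad h(x)=\tfrac32x\,\mathbf 1(|x|\le1).$$
This is a density with mean $\theta$ and variance $1-\theta^2$, and $\phi/2\le f_\theta\le3\phi/2$.

**Lemma 1.** *Let $U$ be symmetric with variance $\sigma^2\in(0,1/4]$. Suppose that $EU^4\le3\sigma^4$ and $P(|U|\ge t)\le2e^{-2t^2}$ for $t\ge0$. There is a function $w(u,x)$ with $|w-1|\le C_0\theta/\sigma$, where $C_0$ is an absolute constant, such that for all $u$ and $y$,*
$$\int(x-\theta)\,w(u,x)f_\theta(x)\,dx=0, \tag{3}$$
$$E[w(U,y-U)f_\theta(y-U)]=E[\phi(y-U)]. \tag{4}$$

*Proof.* Let $\chi(u)=\operatorname{sign}(u)\mathbf 1(|u|\le1)$, and let $g$ be the uniform density on $[-1,1]$. Hölder's inequality gives $E|U|\ge\sigma/\sqrt3$. Also, $E[|U|\mathbf 1(|U|>1)]\le\sigma^2\le\sigma/2$. Hence $\lambda=\theta/E[U\chi(U)]$ satisfies $\theta\le\lambda\le13\theta/\sigma$. Define
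$$\psi(y)=\lambda E[\chi(U)g(y-\theta-U)]-\theta E[h(y-U)],$$
and define $w$ by
$$w(u,x)f_\theta(x)=f_\theta(x)-\lambda\chi(u)g(x-\theta)+\frac{\mathbf 1(|u|\le1)}{P(|U|\le1)}\,\psi(u+x). \tag{5}$$
Substituting $(u,x)=(U,y-U)$ and taking expectations gives (4).

Since $E\chi(U)=0$, $\int h=0$ and $\int xh(x)\,dx=1$, we have
$$\int\psi(y)\,dy=0,\qquad\int y\psi(y)\,dy=\lambda E[U\chi(U)]-\theta=0 .$$
Thus each term on the right of (5) integrates to zero against $x-\theta$, which gives (3).

For $|u|\le1$, the tail bound on $U$ gives
$$|\psi(u+x)|\le\lambda\mathbf 1(|x|\le4)+3\theta e^{-2(|x|-2)_+^2}.$$
This bound and $\lambda g(x-\theta)$ are both at most an absolute constant times $\lambda\phi(x)$. The bound on $|w-1|$ follows because $P(|U|\le1)\ge3/4$ and $f_\theta\ge\phi/2$. ∎

The next lemma uses the classical representation of a distribution as a mixture of two-point distributions with the same mean, familiar from the Skorokhod embedding.

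**Lemma 2.** *There is a pair $(T,\xi)$, with $T\in\mathbb R^2$, $\xi\sim f_\theta$ and $E[\xi\mid T]=\theta$, that has the following property. If $|w-1|\le\eta$ and $E[(\xi-\theta)w(\xi)]=0$, there is a function $w^\circ$ with $|w^\circ-1|\le3\eta$ and $E[w^\circ(T)\mid\xi]=w(\xi)$.*

*Proof.* Let $m=\int(x-\theta)_+f_\theta(x)\,dx=\int(\theta-x)_+f_\theta(x)\,dx$. Give $T=(t_-,t_+)$ the density
$$(t_+-t_-)f_\theta(t_-)f_\theta(t_+)/m,\qquad t_-<\theta<t_+ .$$
Given $T$, let $\xi=t_+$ with probability $(\theta-t_-)/(t_+-t_-)$, and let $\xi=t_-$ otherwise. Then $E[\xi\mid T]=\theta$.

On the event $\xi=t_+$, the joint density of $(t_-,t_+)$ is $f_\theta(t_+)\cdot(\theta-t_-)f_\theta(t_-)/m$, and a symmetric expression holds on the event $\xi=t_-$. Hence $\xi\sim f_\theta$. Moreover, given $\xi$, the expectation of $w$ at the other coordinate of $T$ is
$$\bar w=E[(\theta-\xi)_+w(\xi)]/m=E[(\xi-\theta)_+w(\xi)]/m,$$
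where the two expressions agree by hypothesis. Take $w^\circ(T)=w(t_-)+w(t_+)-\bar w$. ∎

Let $\ell$ be the last visit $j<M$ with $B_j=1$. We call $P^\circ$ an *auxiliary distribution* if it has the following form.

- The outcomes $Y_0,\ldots,Y_{M-1}$ are independent standard normal, $(T,\xi)$ is as in Lemma 2, and $B$ is as in Assumption 2. These three groups are independent, and $Y_M$ is given by (2).
- We have $S_{M-1}=1$. Given all the variables above, $S_M=1$ with a probability $\pi^\circ\in[\delta,1]$ that depends only on $(\overline B_{M-1},T,\overline Y_{\ell-1})$ and is constant when $\ell$ does not exist.

An auxiliary distribution need not be MAR. It does satisfy
$$0.49|v|\le\|v\cdot(Y-\mu)\|_2\le\|v\cdot(Y-\mu)\|_8\le5|v|. \tag{6}$$
To see this, write $v\cdot(Y-\mu)=\sum_{j<M}(v_j+bv_M)Y_j+v_M(\xi-\theta)$. The vector of coefficients is within $|v|/2$ of $v$. The variance of $\xi$ exceeds $0.99$, and both $\xi-\theta$ and a standard normal variable have $L^8$ norm below $2$. Taking $\theta=0$ shows that $P_0\in\mathcal P_*$.

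**Lemma 3.** *For every auxiliary distribution $P^\circ$, every $n$ and every $\alpha>0$, there is a finite family $\{P_\omega\}\subset\mathcal P_*$ with $\mu=(0,\ldots,0,\theta)$ such that:*

*(a) the average of their laws for $(O_1,\ldots,O_n)$ is within total variation distance $\alpha$ of the law under $P^\circ$;*

*(b) each $(Y',B,S')\sim P_\omega$ can be coupled with $(Y,B,S)\sim P^\circ$ so that $P(S'\ne S)\le\alpha$ and $\max_j\|Y'_j-Y_j\|_8\le\alpha$.*

*Proof.* For $j<M$, write $Y_j=e_jG(V_j)$. Here $e_j$ is a random sign, $V_j$ is an independent uniform variable on $(0,1)$, and $G$ is the quantile function of $|Y_j|$.

First, we discretize. Let $[Y_j]$ consist of $e_j$ and the first $L_1$ binary digits of $V_j$. Let $[T]$ be the cell containing $T$ in the $L_1$th member of a refining sequence of finite partitions that generates the Borel sets of $\mathbb R^2$. Put
$$\pi'=E\bigl[\pi^\circ\mid\overline B_{M-1},[T],[Y_0],\ldots,[Y_{M-1}]\bigr]\in[\delta,1].$$
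By martingale convergence, we can fix $L_1$ so that $E|\pi'-\pi^\circ|\le\alpha/(2n)$. Generate $S_M$ and $S'_M$ by comparing the same independent uniform variable with $\pi^\circ$ and $\pi'$. Then $P(S'_M\ne S_M)\le\alpha/(2n)$.

Encode each of the messages $z_j=([T],[Y_0],\ldots,[Y_{j-1}])$ as a binary string of a common length $L_3$. By independence, $\pi'$ is a function of $(\overline B_{M-1},z_\ell)$, and it is constant when $\ell$ does not exist.

Next, we hide the messages. Let $N_j$ be the $L_2$ digits of $V_j$ that follow the first $L_1$. A key $\omega$ consists of $M$ maps $\omega_j:\{0,1\}^{L_2}\to\{0,1\}^{L_3}$. Obtain $V'_j$ from $V_j$ by overwriting the $L_3$ digits after $N_j$ with $z_j\oplus\omega_j(N_j)$, where $\oplus$ is digitwise addition modulo two. Put
$$Y'_j=e_jG(V'_j)\quad(j<M),\qquad Y'_M=b\sum_{j<M}Y'_j+\xi .$$
Let $P_\omega$ be the law of $(Y',B,S')$, where $S'_{M-1}=1$.

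We now verify the assumptions for a fixed key. The sign $e_j$ is independent of $(\overline Y'_{j-1},V'_j)$, so $E[Y'_j\mid\overline Y'_{j-1}]=0$ for $j<M$. Since $\overline Y'_{M-1}$ is a function of $(\overline Y_{M-1},T)$, we have $E[\xi\mid\overline Y'_{M-1}]=\theta$. This gives Assumption 1 and the stated mean. Assumption 2 holds by construction. The observed value $Y'_\ell$ determines $N_\ell$ and $z_\ell\oplus\omega_\ell(N_\ell)$, and hence $z_\ell$. Thus $\pi'$ is a function of the observed history, which gives Assumption 3.

For Assumption 4, note that $|V'_j-V_j|\le2^{-L_2}$. Summing over the possible overwritten strings shows that $V'_j$ has density at most $2^{L_3}$. Hence $E|Y'_j|^{16}$ is bounded uniformly in $L_2$ and $\omega$. Continuity of $G$ and uniform integrability give $\|Y'_j-Y_j\|_8\to0$ as $L_2\to\infty$, uniformly in $\omega$, for every $j\le M$. For large $L_2$, part (b) holds and Assumption 4 follows from (6).

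Finally, draw one key uniformly at random and use it for all $n$ patients. Outside an event of probability $Mn^22^{-L_2}$, the patients have distinct values of $N_j$ for each $j$. In that case the strings $\omega_j(N_j)$ are independent and uniform. The new digits are then independent fair bits, conditionally on all the retained digits and signs and on all values of $(B,T,\xi,S')$. The same is true of the digits they replace. So the $n$-patient laws of $(Y',B,S')$ and $(Y,B,S')$ are within $Mn^22^{-L_2}$, which is at most $\alpha/2$ for large $L_2$. Replacing $S'$ by $S$ costs at most another $\alpha/2$. This proves (a). ∎

*Proof of Theorem 1.* Let $\mathcal A=\{j<\ell:B_j=0\}$, with $\mathcal A=\emptyset$ if $\ell$ does not exist. Let $K$ be its size and put $U=b\sum_{j\in\mathcal A}Y_j$.

Given $B$ with $K\ge k$, the variable $U$ satisfies Lemma 1 with $\sigma^2=K/(4M)$. Call the resulting function $w_K$. By (3), Lemma 2 applies to $w_K(u,\cdot)$ for each $u$ and yields $w_K^\circ(u,\cdot)$. Define
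$$\pi^\circ=\begin{cases}p\,w_K^\circ(U,T),&K\ge k,\\ p,&K<k.\end{cases}$$
Take $c=\min\{0.08,(1-\delta)/(12C_0)\}$. Then $|\pi^\circ-p|\le6C_0c\le(1-\delta)/2$, so this defines an auxiliary distribution $P^\circ$.

Condition on $B$, with $K\ge k$, and on the outcomes $Y_j$ with $j<M$ and $j\notin\mathcal A$. These variables have the same law under $P^\circ$ and $P_0$. By Lemma 2 and (4), the conditional subdensity of $U+\xi$ on the event $S_M=1$ is
$$p\,E[w_K(U,y-U)f_\theta(y-U)]=p\,E[\phi(y-U)],$$
exactly as under $P_0$. In particular, the conditional probability that $S_M=1$ is $p$. The record $O$ is a function of the conditioning variables, $S_M$ and $S_M(U+\xi)$. Hence its laws under $P^\circ$ and $P_0$ are within $P(K<k)$.

To bound this probability, consider the patterns $\overline B_{M-1}$ that have $K<k$ and end in exactly $i$ zeros. Changing these final zeros to ones maps them injectively to patterns with at most $k-1$ zeros. Their total probability is therefore at most $\{\varepsilon/(1-\varepsilon)\}^iF(k-1)\le2^{-i}F(k-1)$. Summing over $i\ge0$ gives $P(K<k)\le2F(k-1)$. The total variation bound now follows by summing over patients and applying Lemma 3(a).

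The last claim is trivial if $k_n=0$. Otherwise, take $k=k_n$ and $\alpha$ so small that the distance is at most $1/10$. An estimator with error below $\theta/2$ with probability $3/4$ throughout $\mathcal P_*$ would force the distance to be at least $1/2$. Hence $\rho_n(\mathcal P_*)\ge\theta/2$. ∎

The construction uses many digits of each outcome, whereas clinical scores are recorded coarsely. An exponential barrier remains even on a four-point scale.

**Proposition 1.** *If $\varepsilon M\ge C$ and $n\le e^{c\varepsilon M}$, the minimax error is at least $c\sqrt\varepsilon$ over the subclass of $\mathcal P_*$ in which $Y_0,\ldots,Y_{M-1}$ take values in $\{-2,-1,1,2\}$.*

*Proof.* Let $d=\lfloor M/100\rfloor$, $m=M-d$ and $N=4^d$. By Hoeffding's inequality, the fraction of words in $\{1,2\}^m$ within Hamming distance $0.4m$ of a given word is at most $e^{-m/50}\le1/N$. The greedy Gilbert–Varshamov construction therefore gives $N$ words at pairwise distances of at least $0.4m$.

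Form a table with $N$ rows, each containing a vector in $\{-1,1\}^d$, a value of $T$ and a word. Each vector occupies $2^d$ rows, the values of $T$ are drawn independently as in Lemma 2, and the words are placed in an independent uniformly random order.

A patient picks a row uniformly. The first $d$ outcomes are its vector, and the next $m$ are the letters of its word multiplied by independent random signs. Draw $\xi$ given the row's $T$, and let $Y_M=(2\sqrt d)^{-1}\sum_{j<d}Y_j+\xi$.

Let $K$ count the skipped visits among the first $d$, and let $U$ be their contribution to $Y_M$. Call $B$ good if $K\ge\varepsilon d/2$ and fewer than $0.4m$ of the next $m$ visits are skipped. For good $B$, the observed history determines the row, and $U$ satisfies Lemma 1 with $\sigma^2\ge\varepsilon/8$. Set $\pi_M=p\,w_K^\circ(U,T)$ for good $B$, and $\pi_M=p$ otherwise. This lies in $[\delta,1]$ if $\theta$ is a small constant times $\sqrt\varepsilon$.

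For every table, Assumptions 1 to 3 hold and $\mu_M=\theta$. The argument for (6), with Khintchine's inequality, gives Assumption 4 provided that, given the table, $\operatorname{Var}(\xi)\ge1/2$ and $\|\xi-\theta\|_8\le3$. By Chebyshev's inequality this fails with probability at most $C/N$, and we discard such tables.

The patients pick distinct rows except with probability $n^2/(2N)$. Before discarding, their values of $T$ are then independent, and their words are a sample without replacement, independently of the rows. The mixture is therefore within $(C+n^2)/N$ of the model in which all vectors, words and values of $T$ are independent.

Compare the latter model with the one that has the same earlier outcomes, standard normal $\xi$ and $\pi_M=p$. This belongs to the subclass and has $\mu_M=0$. As in Theorem 1, the records have the same law given any good $B$. By the Chernoff and Hoeffding bounds, the total distance is at most
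$$(C+n^2)/N+n\bigl(e^{-\varepsilon d/8}+e^{-2m/225}\bigr).$$
This is at most $1/10$ under the stated conditions, and we conclude as before. ∎

## 7 Proposed estimator

Theorem 1 suggests using only the patients who skip the fewest visits. Fix $1\le k\le M$, and put $s=\sqrt{k/M}$ and $\Lambda=\log\{2\min(J,1/s)\}$. The estimator has four steps.

1. **Centering.** In the first half of the sample, let $\tilde\mu_j$ be the mean of $Y_j$ among patients with $S_MB_j=1$. If $s\Lambda$ exceeds a small constant, specified in the proof, report $\tilde\mu$ and stop.

2. **Selection.** In the second half, replace each $B_j$ for which $S_j=0$ by an independent Bernoulli$(1-\varepsilon)$ draw. Retain the patients with $B_M=1$ and $\sum_{j<M}(1-B_j)\le k$. Let $\hat E$ denote the average over these patients. Put $\tilde x=(1,B\circ(Y-\tilde\mu))$, with coordinates indexed by $-1,0,\ldots,M$.

3. **Grouping of visits.** Set $t_0=0$. Let $t_l$ be the first $t\in(t_{l-1},M]$ with $\hat E[S_{t_{l-1}}-S_t]>s^4$. If there is none, set $t_l=M+1$ and $L=l$. Write $A_l=S_{t_l-1}$.

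4. **Sequential regression.** Set $\hat\nu_{-1}=1$. For $l=1,\ldots,L$ and $t_{l-1}\le j<t_l$, regress $\tilde x_j$ on $(\tilde x_i)_{i<t_{l-1}}$ among retained patients with $A_l=1$. Let $\hat\nu_j$ be the fitted value at $(\hat\nu_i)_{i<t_{l-1}}$. Report $\hat\mu_j=\tilde\mu_j+\hat\nu_j$.

All variables in these regressions are observed. If a required mean or inverse does not exist, the estimate is set to zero.

**Theorem 2.** *If $nF(k)\ge CM^5$, then under every distribution in $\mathcal P_J$, with probability at least $0.95$,*
$$|\hat\mu-\mu|\le Cs\log\{2\min(J,1/s)\}.$$

This bounds the Euclidean error of the entire mean profile. Taking $\varepsilon=0$ and $k=1$ shows that polynomially many patients suffice for vanishing error when no visits are skipped. If instead nobody withdraws, the mean of the observed final outcomes has error of order $n^{-1/2}$.

## 8 Justification for the proposed estimator

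*Proof of Theorem 2.* We first control the preliminary steps, then represent the regressions by weights, and finally bound the error.

**Centering.** We have $\tilde\mu_j-\mu_j=a_j/q_j$, where $a$ and $q_j$ are the first-half averages of $S_MB\circ(Y-\mu)$ and $S_MB_j$. The assumptions give
$$|Ea|\le\kappa,\qquad E|a-Ea|^2\le CM/n,\qquad Eq_j\ge2\delta/3 .$$
By Chebyshev's inequality and a union bound, $|\tilde\mu-\mu|\le6\kappa/\delta$ except with probability $CM/n$. This proves the theorem if the estimator stops at step 1. Otherwise, we condition on such a value of $\tilde\mu$, and we may assume $s\le1/2$.

**Selection.** The conditional probability of a withdrawal path given $(Y,B)$ does not involve the $B_j$ after withdrawal. Redrawing them therefore preserves the law of $(Y,B,S)$. The number $N$ of retained patients is at least $nF(k)/6$ except with probability $C/\{nF(k)\}$, and we condition on $N$.

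In the rest of the proof, $E$ refers to the law of a retained patient. Retention depends only on $B$. Thus $Y$ keeps its law and remains independent of $B$, and Assumption 3 still holds. By exchangeability, $E[1-B_j]\le s^2$.

Put $x=(1,Y-\tilde\mu)$, $u=\tilde x-x$ and $\nu=Ex$, so that $|\nu|\le C$. Assumption 4 gives $c|v|\le\|v\cdot x\|_2\le\|v\cdot x\|_8\le C|v|$. Conditioning on $B$ then gives
$$\|v\cdot\tilde x\|_8\le C|v|,\qquad\|v\cdot u\|_2\le Cs|v|,\qquad E[S_M(v\cdot\tilde x)^2]\ge c|v|^2 .$$

The entries of $S_t\tilde xx^\top$, $uu^\top$ and $S_M\tilde x\tilde x^\top$ have bounded variances. Apply Markov's inequality to the squared Frobenius norms of their sampling errors, and recall that $s^2\ge1/M$. Except with probability $CM^5/N$, we obtain for all $t$ and $v$
$$\|(\hat E-E)[S_t\tilde xx^\top]\|_{\rm op}\le M^{-1},\qquad|(\hat E-E)S_t|\le M^{-2}, \tag{7}$$
$$\hat E[(v\cdot u)^2]\le Cs^2|v|^2,\qquad\hat E[S_M(v\cdot\tilde x)^2]\ge c|v|^2. \tag{8}$$
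The failure probabilities total at most $0.05$ if the constant in the hypothesis is large. We work on the remaining event.

Each of $t_1,\ldots,t_{L-1}$ is a visit at which some patient withdraws, and between successive cut points $\hat ES_t$ falls by more than $s^4$. Together with (7), this gives
$$L\le2\min(J,M,s^{-4}),\qquad ES_{t_{l-1}}-ES_{t_l-1}\le3s^4, \tag{9}$$
where the cut points are held fixed in the expectations.

**Weights.** Write $\langle f,g\rangle=\hat E[fg]$, with associated norm $\|\cdot\|$. Let $\mathcal E_l$ be the space of vectors supported on coordinates below $t_l$. By (8), all the regressions exist. There is also a unique $w_l\in\mathcal E_{l-1}$ such that $W_l=A_l(w_l\cdot\tilde x)$ satisfies
$$\langle W_l,v\cdot\tilde x\rangle=v\cdot\hat\nu \tag{10}$$
for all $v\in\mathcal E_{l-1}$. The regression residuals in group $l$ are orthogonal to $W_l$, so step 4 extends (10) to all $v\in\mathcal E_l$.

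For $l\le l'$, we have $A_{l'}\le A_l$, and hence
$$\langle W_{l'},W_l\rangle=\langle W_{l'},w_l\cdot\tilde x\rangle=w_l\cdot\hat\nu=\|W_l\|^2 .$$
Thus the increments $W_l-W_{l-1}$, with $W_0=0$, are orthogonal. Since $\|W_l\|^2\ge c|w_l|^2$ by (8), the same identity gives
$$|w_l|+\|W_l\|\le C|\hat\nu|. \tag{11}$$

**The error.** Fix a unit vector $v$. By Assumption 1, there are $\gamma_l\in\mathcal E_l$ with $\gamma_l\cdot x=E[v\cdot x\mid\overline Y_{t_l-1}]$, again with the cut points held fixed. Here $\gamma_L=v$ and $\gamma_0=(v\cdot\nu,0,\ldots,0)$.

Put $d_l=\gamma_l-\gamma_{l-1}$. The variables $d_l\cdot x$ are martingale differences. Hence every family of disjoint intervals $I$ satisfies
$$\sum_I\Bigl|\sum_{l\in I}d_l\Bigr|^2\le C\operatorname{Var}(v\cdot x)\le C. \tag{12}$$
By (10),
$$v\cdot(\hat\nu-\nu)=\sum_l d_l\cdot\hat\nu=\sum_l\langle W_l,d_l\cdot x\rangle+\sum_l\langle W_l,d_l\cdot u\rangle. \tag{13}$$

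Consider the first sum on the right. As $E[S_t\mid Y,B]$ depends on $Y$ only through $\overline Y_{t-1}$, we have
$$E[S_{t_{l-1}}(w\cdot\tilde x)(d_l\cdot x)]=0\qquad\text{for every }w\in\mathcal E_{l-1}.$$
By (9) and Hölder's inequality with exponents $(4/3,8,8)$, replacing $S_{t_{l-1}}$ by $A_l$ changes this expectation by at most $Cs^3|w||d_l|$. These bounds and (7) hold simultaneously for all $w$, so they apply to $w_l$. By (9), (11) and (12), the first sum has absolute value at most
$$C|\hat\nu|(s^3+M^{-1})\sqrt L\le Cs|\hat\nu| .$$

The second sum equals $\sum_{i\le l}\langle W_i-W_{i-1},d_l\cdot u\rangle$. We use the dyadic decomposition from the Rademacher–Menshov inequality. Every pair $i<l$ belongs to exactly one rectangle $I\times I'$ whose sides are the left and right halves of a dyadic interval, intersected with $\{1,\ldots,L\}$. Group these rectangles by scale, and treat the diagonal as one further group. There are $1+\lceil\log_2L\rceil$ groups.

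Within a group, the intervals $I$ are disjoint, as are the intervals $I'$. By the Cauchy–Schwarz inequality, the group contributes at most
$$\Bigl(\sum_I\Bigl\|\sum_{i\in I}(W_i-W_{i-1})\Bigr\|^2\Bigr)^{1/2}\Bigl(\sum_{I'}\Bigl\|\sum_{l\in I'}d_l\cdot u\Bigr\|^2\Bigr)^{1/2}\le\|W_L\|\cdot Cs .$$
Here we used orthogonality, (8) and (12).

Combining these bounds in (13), and maximizing over $v$, gives $|\hat\nu-\nu|\le C_1s\Lambda|\hat\nu|$ for a constant $C_1\ge2$. Choose the threshold in step 1 to be $1/(2C_1)$, which also ensures $s\le1/2$. Then $|\hat\nu|\le2|\nu|\le C$, and the theorem follows. ∎

We can now combine the two theorems.

**Corollary 1.** *If $M^{-1/2}\le\varepsilon\le1/3$ and $CM^5\le n<(1-\varepsilon)^{-M}/20$, then for every $J$,*
$$cs_n\le\rho_n(\mathcal P_*)\le\rho_n(\mathcal P_J)\le Cs_n\log\{2\min(J,1/s_n)\}.$$

*Proof.* It suffices to find $k\in[k_n,300k_n]$ that satisfies the hypothesis of Theorem 2. Put $a=\varepsilon M\ge\sqrt M$.

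If $k_n\ge a/100$, take $k=\lceil2a\rceil\le\min(M,300k_n)$. Markov's inequality gives $F(k)\ge1/2$, which is enough.

Otherwise, take $k=13k_n<a$. For $i<k$, the ratio of the binomial probabilities at $i+1$ and $i$ is
$$\frac{(M-i)\varepsilon}{(i+1)(1-\varepsilon)}\ge\frac ak .$$
Hence $F(i+1)\ge(a/k)F(i)$ for $i<k$. Since $y\log\{a/(13y)\}$ increases on $[1,a/100]$,
$$nF(k)\ge\frac1{20}\Bigl(\frac a{13k_n}\Bigr)^{12k_n}\ge\frac1{20}\Bigl(\frac a{13}\Bigr)^{12}\ge cM^6 .$$
This is enough for large $M$. For bounded $M$, the stated range of $n$ is empty when $C$ is large. ∎

**Corollary 2.** *Fix $\varepsilon\in(0,1/3]$, let $M\to\infty$, and let $n$ and $J\ge1$ depend arbitrarily on $M$. Then $\rho_n(\mathcal P_J)\to0$ if and only if*
$$\liminf_{M\to\infty}\frac{\log n}M\ge\log\frac1{1-\varepsilon}.$$

*Proof.* For $0<a<\varepsilon$, Stirling's formula gives $M^{-1}\log F(\lceil aM\rceil)\to-I(a)$, where
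$$I(a)=a\log\frac a\varepsilon+(1-a)\log\frac{1-a}{1-\varepsilon}.$$
As $a$ decreases to zero, $I(a)$ increases strictly to $\log\{1/(1-\varepsilon)\}$.

If the condition holds, Theorem 2 eventually applies with $k=\lceil aM\rceil$ for each such $a$. Thus $\limsup\rho_n\le C\sqrt a\log(2/\sqrt a)$, and we let $a\to0$.

If the condition fails, then $nF(\lceil aM\rceil)\to0$ along a subsequence for some $a>0$. Along it, $s_n\ge\sqrt a$ eventually, and Theorem 1 applies. ∎

On the exponential scale, the required sample size is therefore the one needed to find a single patient who attends every visit.

## 9 Inference

We now return to the two-arm trial of [3], with $n$ patients per arm and no covariates. Let $D$ be the first visit off the assigned treatment, with $D=M+1$ for patients who never discontinue. Give $D$ any distribution on $\{1,\ldots,M+1\}$ with $p_D=P(D=M+1)>0$. By the *normal null trial* we mean the trial in which both arms follow $P_0$ independently of $D$.

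**Corollary 3.** *Consider the trials with this distribution of $D$ that satisfy Assumptions 1 to 5 of [3], under either J2R or CIR. The estimand is the treatment policy effect at visit $M$.*

*(a) Every estimator has, in one of these trials, an error of at least $cp_Ds_n$ with probability at least $0.45$.*

*(b) An interval with coverage at least $0.95$ in all these trials has length at least $cp_Ds_n$ with probability at least $0.8$ in the normal null trial.*

*Proof.* Assume $k_n\ge1$. Take the family $\{P_\omega\}$ constructed in Theorem 1 with $k=k_n$ and distance at most $1/10$. Modify the normal null trial by letting active-arm patients with $D=M+1$ follow $P_\omega$. For the other active-arm patients, define the always-treated potential outcomes to be $(\overline Y_{M-1},Y_M+\theta)$.

Treatment is randomized, and the MAR assumptions of [3] hold by construction. Given $D$ and the previous outcomes, the always-treated outcomes have conditional mean zero before visit $M$. At visit $M$, their conditional mean is $b\sum_{j<M}Y_j$ in the control arm and $\theta+b\sum_{j<M}Y_j$ in the active arm. This is the linearity assumption of [3]. The arms have equal means before visit $M$, and patients who discontinue follow the control distribution. Hence both J2R and CIR hold.

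The treatment policy effect is $p_D\theta$. Conditioning on the discontinuation times shows that the average law of the data is within $1/10$ of that in the normal null trial. The two error probabilities of any test between them therefore sum to at least $0.9$, which gives (a). In the normal null trial, an interval as in (b) contains $0$ with probability at least $0.95$ and $p_D\theta$ with probability at least $0.85$. It contains both with probability at least $0.8$. ∎

The corollary applies to CMI with MMRM, CMI with SLR and multiple imputation, and to jackknife and bootstrap intervals alike. By (1), a uniformly valid interval must have length at least of order $p_D\sqrt\varepsilon$ throughout the range $n<e^{\varepsilon M/8}/20$.

## 10 Comparison between SLR and the lower bound

It is stated in [3] that SLR is asymptotically unbiased. The proof of Lemma 1 there replaces the conditional mean of a skipped outcome given the whole observed history by its conditional mean given the preceding observations only. These differ in general. The next result shows that the conclusion fails, and by how much.

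**Theorem 3.** *For fixed $M$ and $P\in\mathcal P_*$, the SLR estimator converges in probability to a limit $\mu_M+\operatorname{bias}(P)$ as $n\to\infty$. If $\varepsilon M\ge1$, then*
$$c\sqrt\varepsilon\le\sup_{P\in\mathcal P_*}|\operatorname{bias}(P)|\le C\sqrt\varepsilon .$$
*The upper bound holds for all $M$.*

*Proof.* Consider a distribution in $\mathcal P_*$ or an auxiliary distribution. Given $Y$, a complete record has probability at least $\delta(1-\varepsilon)^{M+1}$, so all population Gram matrices are nonsingular. By induction over visits, the estimator is a function of the sample moments of $Y$ of orders zero, one and two on each pattern $(B,S_M)$, and it is continuous at their population values. The limit therefore exists and is continuous in these moments. Below, $Y^H_j$ and $\eta_j$ are formed with the limiting coefficients.

**Upper bound.** For $j<M$, $R_j=B_j$ is independent of $(Y,\overline B_{j-1})$. Thus $\eta_j$ is the $L^2$ projection of $Y_j$ on the span of $(1,\overline Y^H_{j-1})$. The residual $r_j=Y_j-\eta_j$ has mean zero and satisfies $\|r_j\|_2\le\kappa$.

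Write $Y_M=\beta_*+\beta\cdot\overline Y_{M-1}+e$, where $E[e\mid\overline Y_{M-1}]=0$. Assumption 4 gives $|\beta|\le\kappa^2$. Then
$$Y_M=\beta_*+\beta\cdot\overline Y^H_{M-1}+\Delta+e,\qquad\Delta=\sum_{j<M}\beta_j(1-B_j)r_j .$$
We have $E\Delta=0$ and
$$(1-\varepsilon)\Delta=\varepsilon\sum_{j<M}\beta_jB_jr_j+\sum_{j<M}\beta_j(1-\varepsilon-B_j)r_j .$$

The terms of the first sum are orthogonal. Indeed, for $j<l$, the variable $B_jr_j=Y^H_j-\eta_j$ lies in the span used at visit $l$, so $E[B_jr_jB_lr_l]=(1-\varepsilon)E[B_jr_jr_l]=0$. The terms of the second sum are orthogonal because $1-\varepsilon-B_l$ is centered and independent of $(Y,\overline B_{l-1})$. Hence
$$\|\Delta\|_2\le\frac{\varepsilon+\sqrt\varepsilon}{1-\varepsilon}\,\kappa|\beta|\le3\kappa^3\sqrt\varepsilon .$$

Let $\Pi$ be the projection on the span of $(1,\overline Y^H_{M-1})$ for the inner product $E[R_Mfg]$. The residuals of the last regression sum to zero, so the limit of the estimator is $E[\Pi Y_M]$. Assumptions 2 and 3 give $\Pi e=0$, and therefore $\operatorname{bias}(P)=E[\Pi\Delta]$. By positivity,
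$$\operatorname{bias}(P)^2\le\frac{E[R_M(\Pi\Delta)^2]}{\delta(1-\varepsilon)}\le\frac{E\Delta^2}{\delta(1-\varepsilon)}\le C\varepsilon .$$

**Lower bound.** Define $K$ and $U$ as in the proof of Theorem 1. Take the auxiliary distribution with $\theta=0$ and $\pi^\circ=p+\tfrac12(1-\delta)\operatorname{sign}(U)$, where $\operatorname{sign}(0)=0$. Then $Y^H_j=B_jY_j$ for $j<M$.

Given $H_{M-1}$, the variable $U$ is symmetric, so $E[S_M\mid H_{M-1}]=p$. The regressors $Y^H_j$ therefore have mean zero both overall and among patients with $R_M=1$. Thus the limit of SLR is
$$E[Y_M\mid R_M=1]=\frac{1-\delta}{1+\delta}\,E|U|=\frac{1-\delta}{1+\delta}\,\frac{E\sqrt K}{\sqrt{2\pi M}} .$$

Given $B_{M-1}=1$, $K$ is binomial with mean $a=\varepsilon(M-1)\ge\varepsilon M/2\ge1/2$ and second moment at most $a+a^2$. Hölder's inequality gives $E\sqrt K\ge(1-\varepsilon)a/\sqrt{1+a}\ge c\sqrt{\varepsilon M}$. The limit is therefore at least $c\sqrt\varepsilon$.

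By Lemma 3(b), there are distributions in $\mathcal P_*$ with $\mu_M=0$ whose pattern-specific moments are arbitrarily close to those of this auxiliary distribution. Continuity completes the proof. ∎

By (1) and Theorem 1, the order of this bias is also a lower bound on the worst-case error of every estimator when $n<e^{\varepsilon M/8}/20$. A correction may restore consistency for fixed $M$, but it cannot improve on that order in this range.

## 11 Discussion

In this article, we determined the sample size, on the exponential scale, at which linear conditional means become sufficient for uniformly consistent estimation with both skipped visits and withdrawal. The obstacle is that later outcomes can carry nonlinear information about skipped ones. Withdrawal that is MAR can then behave as if it depended on the skipped values. For a patient who skips $k$ of $M$ visits, this can conceal a change of order $\sqrt{k/M}$ in the mean.

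The lower bound concerns trials with frequent assessments. It is vacuous with five visits and $\varepsilon=0.05$, where most patients skip none. With 180 daily diary entries and $\varepsilon=0.1$, however, the probability of skipping none is about $6\times10^{-9}$. We have not optimized the constants, and the least favorable distributions are highly irregular. The results therefore do not show that existing methods are inaccurate in typical trials. They show that a uniform guarantee requires a further assumption, e.g. on the distribution of the outcomes or on the form of the withdrawal probabilities.

Several gaps remain. When withdrawal can occur at every visit, the bounds in Corollary 1 differ by a factor $\log(2/s_n)$, although the threshold in Corollary 2 is exact. The condition $n\ge CM^5$ is probably stronger than necessary, and the estimator in Section 7 is intended to establish sharpness rather than for routine use. Finally, Theorem 3 concerns the probability limit of SLR with withdrawal at the final visit. We have not bounded its finite-sample error or its bias under general withdrawal.
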